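# How to generate weakly infeasible semidefinite programs that need exponentially many digits from one polynomial optimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Waki generated weakly infeasible semidefinite programs from Lasserre's relaxations and observed that solvers take them for feasible programs. This note studies how far that effect can go. For every $n\ge3$, we construct one polynomial optimization problem in $n$ variables, with integer coefficients and with the unit ball as its feasible region, all of whose relaxations are weakly infeasible. For large order $r$, the relaxation nevertheless attains the true minimum with a residual of at most $2^{-2^{cr^{n-2}}}$, where $c>0$. Every feasible moment vector whose value is at least one unit below the minimum has an entry with at least $2^{cr^{n-2}}$ binary digits. In Waki's family the corresponding number of digits is $O(r^2)$. For rational problems with a compact, full-dimensional feasible region it is at most $2^{O(r^n\log r)}$. For $n\ge4$, we also obtain a problem with a ball constraint whose relaxations are never exact, although their error is doubly exponentially small.

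**Key words:** Semidefinite programming, weak infeasibility, Lasserre's hierarchy, bit complexity.

## 1. Introduction

A weakly infeasible semidefinite program (SDP) has no feasible point, but its equations can be satisfied to any accuracy. Waki [18] showed that Lasserre's relaxations [8] of a polynomial optimization problem (POP) can be weakly infeasible at every order, even if the feasible region is compact and full-dimensional. On his example, solvers in double precision returned the minimum of the POP instead of the correct value $-\infty$. Perturbation theorems explain outputs of this kind: a small change in the coefficients can create a certificate that did not exist [6, 9, 10, 19]. A natural remedy is to raise the precision, and extended precision is now used to obtain reference values for the hierarchy [1, 7]. We ask how many digits this remedy may take when the POP is fixed and the order $r$ grows.

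Our contribution is to show that it may take exponentially many, already in three variables (Theorem 3.1). In $n$ variables, the relaxation of order $r$ is an SDP with $\Theta(r^n)$ equations whose data come from a fixed finite set. Our instance needs $2^{\Omega(r^{n-2})}$ digits, whereas general bounds from real algebraic geometry allow at most $2^{O(r^n\log r)}$ (Theorem 4.1). Hence the exponent $n-2$ cannot be raised above $n$. The family described in [18] needs only $O(r^2)$ digits (Proposition 4.2), so a different mechanism is required.

The closest earlier results derive from Khachiyan's system of inequalities $s_{j+1}\ge s_j^2$; see Pataki and Touzov [13]. O'Donnell [12] and Raghavendra and Weitz [17] found POPs whose sum of squares certificates have exponential bit size. Gribling, Polak and Slot [5] gave conditions that exclude this. In those papers the order is fixed and the number of variables grows. Cibulka, Matoušek and Paták [4] obtained SDPs with exponential size solutions from growing sets of interpolation data in the plane. In all these constructions, a longer chain of squarings requires a longer input. We know of no earlier fixed POP whose relaxations need more than polynomially many digits in $r$.

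In our construction the hierarchy itself lengthens the chain. The inequality

$$b(t^2)\ \ge\ \left(\tfrac18+t\,b(t)\right)^2\qquad(t\in\mathbb R)$$

has no polynomial solution $b$, for reasons of degree. It does have a power series solution whose coefficients decay doubly exponentially. We encode this inequality, and a multivariate version of it, in the multipliers of a single POP. Two ingredients have known sources. The argument that leading terms cannot cancel is the one behind the Jacobi–Prestel example [15, Example 6.3.1] and stable quadratic modules [11]. Expressing a substitution by linear equations in unknowns that omit some variables is a device from Artin approximation with constraints; see Becker [3].

Section 2 collects the facts that we need. Section 3 gives the construction, Section 4 gives the upper bounds, and Section 5 discusses the results and what remains open.

### 1.1. Notation and symbols

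For $\alpha\in\mathbb N^n$, we put $|\alpha|=\sum_i\alpha_i$. For a vector $x$ of variables, $|x|^2=\sum_ix_i^2$. For $p=\sum_\alpha p_\alpha x^\alpha$, we put $\|p\|=\sum_\alpha|p_\alpha|$. We write $\Sigma$ for the sums of squares (SOS), and $\Sigma_r$ for those of degree at most $2r$. Logarithms are to base 2. Constants may depend on the POP but never on $r$.

## 2. Preliminaries

For a polynomial $f$ and nonzero polynomials $f_1,\dots,f_m$ in $n$ variables, consider the POP

$$f^*:=\inf\{f(x)\mid x\in K\},\qquad K:=\{x\in\mathbb R^n\mid f_1(x),\dots,f_m(x)\ge0\}.\tag{1}$$

Let $\bar r$ be the least integer such that $2\bar r$ bounds the degrees of $f,f_1,\dots,f_m$. For $r\ge\bar r$, put

$$M_r:=\Sigma_r+\sum_{j=1}^m f_j\,\Sigma_{r-\lceil\deg(f_j)/2\rceil},\qquad M:=\bigcup_rM_r .$$

A vector $z=(z_\alpha)_{|\alpha|\le2r}$ defines the functional $L_z(p)=\sum_\alpha p_\alpha z_\alpha$. We call $z$ a *feasible moment vector* of order $r$ if $z_0=1$ and $L_z\ge0$ on $M_r$. The last condition says that the moment and localizing matrices of $z$ are positive semidefinite. The relaxation of order $r$ and its dual are

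$$\rho_r^*:=\sup\{\rho\mid f-\rho\in M_r\},\qquad \eta_r^*:=\inf\{L_z(f)\mid z\text{ is a feasible moment vector}\}.\tag{2}$$

If $K$ contains a ball, the moments of the uniform measure on that ball make all these matrices positive definite. Conic duality then gives the following standard fact.

**Theorem 2.1.** (See [8].) *If $K$ has nonempty interior, then $\rho_r^*=\eta_r^*$ for all $r\ge\bar r$, and the supremum in (2) is attained whenever it is finite.*

**Theorem 2.2.** (Waki [18, Corollary 3.3].) *If $\deg(f)<2\bar r$ and $f-\rho\notin M$ for every $\rho\in\mathbb R$, then the relaxation of every order $r\ge\bar r$ is weakly infeasible.*

When $f^*$ is finite, we measure the required precision by

$$\delta_r:=\inf\{\|f-f^*-q\|\mid q\in M_r\}.$$

Any residual tolerance larger than $\delta_r$ admits positive semidefinite Gram matrices that appear to certify the bound $f^*$. For a feasible moment vector $z$ and $q\in M_r$, we have $0\le L_z(q)\le L_z(f)-f^*+\|z\|_\infty\|f-f^*-q\|$. Therefore

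$$f^*-L_z(f)\le\delta_r\,\|z\|_\infty .\tag{3}$$

We will use the following elementary certificate several times.

**Lemma 2.3.** *Let $p$ be a polynomial of degree at most $D\ge1$ in variables $v$. There is an SOS $q\in\mathbb R[v]$ with $\deg(q)\le2D-2$ and $\|q\|\le\sum_\alpha|\alpha||p_\alpha|$ such that both polynomials $\|p\|\pm p-(1-|v|^2)q$ belong to $\Sigma_D$.*

*Proof.* For each $\alpha$, choose monomials $1=\pi_0,\pi_1,\dots,\pi_{|\alpha|}=v^\alpha$ with $\pi_{h+1}=v_{i_h}\pi_h$. Put $q_\alpha=\sum_{h<|\alpha|}\pi_h^2$. Then

$$1\pm v^\alpha-\tfrac12(1-|v|^2)q_\alpha=\tfrac12(1\pm v^\alpha)^2+\tfrac12\sum_{h<|\alpha|}\pi_h^2\,(|v|^2-v_{i_h}^2)\in\Sigma_{|\alpha|}.$$

Multiply by $|p_\alpha|$, choose the appropriate sign, and sum over $\alpha$. This proves the claim with $q=\frac12\sum_\alpha|p_\alpha|q_\alpha$. □

## 3. The doubly exponentially small residuals of the relaxations

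**Theorem 3.1.** *For every $n\ge3$, there exist a POP (1) in $n$ variables with integer coefficients and a constant $c>0$ with the following properties.*

1. *$K$ is the closed unit ball, $f^*=0$, and the origin is the only minimizer.*
2. *For every $r\ge\bar r$, the relaxation of order $r$ is weakly infeasible, and $\eta_r^*=-\infty$.*
3. *For all sufficiently large $r$, we have $\delta_r\le2^{-2^{cr^{n-2}}}$.*
4. *For all sufficiently large $r$, every feasible moment vector $z$ of order $r$ with $L_z(f)\le-1$ satisfies $\|z\|_\infty\ge2^{2^{cr^{n-2}}}$.*

The proof rests on a finite system of linear inequalities whose unknowns are polynomials. The system is constructed in Appendix A.

**Lemma 3.2.** *Let $k\ge1$ and $u=(t_1,\dots,t_k,y)$. There exist integers $N,\nu\ge1$ and polynomials $v_{ij}\in\mathbb Z[u]$ of degree at most 2 such that the expressions*

$$\ell_i(p):=v_{i0}-\sum_{j=1}^\nu v_{ij}\,p_j\qquad(i=1,\dots,N),\qquad p\in\mathbb R[u]^\nu,$$

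*have the following two properties.*

**(A)** *There is no $p$ for which all the polynomials $(1+|u|^2)\,\ell_i(p)$ are bounded below on $\mathbb R^{k+1}$.*

**(B)** *For every $d\ge1$, there exist $p$ with $\deg(p_j)\le4d$ and $\|p_j\|\le1$ for all $j$, a monomial $\mu$ of degree $d$, and a number $0<\epsilon\le2^{-2^{\binom{d+k}{k}}}$ such that*

$$\ell_1(p),\ \dots,\ \ell_{N-1}(p),\ \ell_N(p)+\epsilon\mu^2\ \in\ \Sigma_{2d}.$$

*Proof of Theorem 3.1.* Apply Lemma 3.2 with $k=n-2$. Add one variable $w$, and put $x=(u,w)$ and $\beta=1-|u|^2$. Define

$$Z:=\prod_{i=1}^N(w-i-1),\qquad E_i:=\frac{Z}{w-i-1},\qquad\Lambda:=1+\sum_{i=1}^N\sum_{j=0}^\nu\|v_{ij}\|.$$

The objective function is

$$f:=|x|^2\Big(2\nu\Lambda Z^2+\sum_{i=1}^Nv_{i0}E_i^2\Big).$$

The constraints are the nonnegativity of the following $2\nu+3$ polynomials:

$$\begin{aligned}
g_0&:=|x|^2Z^2\beta, &\qquad g_j^\pm&:=|x|^2\Big(\Lambda Z^2\pm\sum_{i=1}^Nv_{ij}E_i^2\Big)\quad(j=1,\dots,\nu),\\
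h_1&:=(1-|x|^2)(2+w^{2N+1}), &\qquad h_2&:=(1-|x|^2)(2-w^{2N+1}\beta).
\end{aligned}$$

Here $\deg(f)=2N+2$, and the largest degree of a constraint is $\deg(h_2)=2N+5$. Thus $\bar r=N+3$.

*Proof of 1.* On the unit ball we have $Z\ne0$, $E_i^2\le Z^2$, $|v_{ij}|\le\|v_{ij}\|$ and $0\le\beta\le1$. Hence all the constraints hold there, and $f>0$ there except at the origin.

Suppose that $x\in K$ and $|x|>1$. From $h_1\ge0$ we get $w<0$, so $Z\ne0$. From $g_0\ge0$ we then get $\beta\ge0$. It follows that $2-w^{2N+1}\beta>0$, and hence $h_2<0$. This is a contradiction.

*Proof of 2.* Suppose that, for some $\rho\in\mathbb R$,

$$f-\rho=\sigma+\tau_0g_0+\sum_{j=1}^\nu(\tau_j^+g_j^++\tau_j^-g_j^-)+\sigma_1h_1+\sigma_2h_2\tag{4}$$

with SOS multipliers. Regard all terms as polynomials in $w$ over $\mathbb R[u]$. A nonzero SOS has even degree in $w$, and its leading coefficient is a nonzero SOS in $u$. For the constraints we have:

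| | $g_0$ | $g_j^\pm$ | $h_1$ | $h_2$ |
|---|---|---|---|---|
| degree in $w$ | $2N+2$ | $2N+2$ | $2N+3$ | $2N+3$ |
| leading coefficient | $\beta$ | $\Lambda$ | $-1$ | $\beta$ |

Let $e$ be the largest degree in $w$ of a nonzero term on the right of (4).

- If $e$ is even, the coefficient of $w^e$ on the right is $s+\beta s'$ with $s,s'\in\Sigma$ not both zero. It is positive at some point with $|u|<1$.
- If $e$ is odd, that coefficient is $-s+\beta s'$ with $s,s'\in\Sigma$ not both zero. It is negative at some point with $|u|>1$.

In both cases the leading terms do not cancel, so $e=2N+2$. Therefore $\sigma_1=\sigma_2=0$, and the multipliers $\tau_0,\tau_j^\pm$ do not involve $w$.

Put $p_j=\tau_j^+-\tau_j^-\in\mathbb R[u]$, and set $w=i+1$ in (4). Then $Z$ and all $E_{i'}$ with $i'\neq i$ vanish, so

$$\big(|u|^2+(i+1)^2\big)\,E_i(i+1)^2\,\ell_i(p)=\rho+\sigma(u,i+1)\ge\rho .$$

Since $E_i(i+1)\neq0$, the polynomial $(1+|u|^2)\ell_i(p)$ is bounded below for every $i$. This contradicts (A). Hence $f-\rho\notin M$ for every $\rho$. As $\deg(f)<2\bar r$, Theorems 2.2 and 2.1 give assertion 2.

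*Proof of 3.* Take $p$, $\mu$ and $\epsilon$ from (B). Apply the identity

$$\pm u^\alpha=\tfrac14(1\pm u^\alpha)^2-\tfrac14(1\mp u^\alpha)^2$$

to each term of $p_j$. This gives $p_j=\tau_j^+-\tau_j^-$, where the $\tau_j^\pm\in\mathbb R[u]$ are SOS of degree at most $8d$ and norm at most 1. Their sum $\tau=\sum_j(\tau_j^++\tau_j^-)$ satisfies $\|\tau\|\le2\nu$. By Lemma 2.3,

$$2\nu-\tau=s+\beta q\qquad\text{with } s\in\Sigma_{8d},\ q\in\Sigma_{8d-1}.$$

From the definitions of $f$ and $g_j^\pm$,

$$f=\sum_{j=1}^\nu(\tau_j^+g_j^++\tau_j^-g_j^-)+\Lambda q\,g_0+|x|^2\Big(\Lambda sZ^2+\sum_{i=1}^N\ell_i(p)E_i^2\Big).$$

By (B), it follows that

$$f+\epsilon\,|x|^2E_N^2\,\mu^2\in M_r\qquad\text{for all }r\ge8d+N+1.\tag{5}$$

Choose $d=\lfloor(r-N-1)/8\rfloor$. The norm of $|x|^2E_N^2\mu^2$ does not depend on $d$, and $\binom{d+k}{k}\ge d^k/k!$. So (5) gives assertion 3 with a suitable $c>0$.

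Assertion 4 follows from assertion 3 and (3). □

The construction also gives an Archimedean problem for which numerical values of polynomial precision in $r$ cannot distinguish asymptotic convergence from finite convergence.

**Corollary 3.3.** *For every $n\ge4$, there is a POP in $n$ variables with integer coefficients, one of whose constraints is the unit ball constraint, with the following properties. Its feasible region is a half ball, $\rho_r^*<f^*$ for every $r\ge\bar r$, and for some $c>0$ and all sufficiently large $r$,*

$$f^*-\rho_r^*\le2^{-2^{cr^{n-3}}}.$$

*Proof.* Take the POP of Theorem 3.1 in $n-1$ variables $x$, with objective $f$, constraints $f_1,\dots,f_m$ and cones $M_r$. With a new variable $s$, consider

$$\inf\{sf\mid s\ge0,\ sf_1\ge0,\ \dots,\ sf_m\ge0,\ 1-|x|^2-s^2\ge0\},$$

and denote its cones by $M_r'$. Its feasible region is a half ball and its minimum is 0.

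If one of its relaxations had value 0, Theorem 2.1 would give an identity

$$sf=\sigma_0+\sigma_1(1-|x|^2-s^2)+s\Big(\tau_0+\sum_j\tau_jf_j\Big)$$

with SOS multipliers. Setting $s=0$ shows that $\sigma_0(x,0)$ and $\sigma_1(x,0)$ vanish for $|x|<1$, and hence identically. As $\sigma_0$ and $\sigma_1$ are SOS, both are divisible by $s^2$. Dividing the identity by $s$ and setting $s=0$ gives $f\in M$, which is false.

Next, suppose that $f+e\in M_r$. Then $sf+se\in M'_{r+1}$. Lemma 2.3 gives $\|e\|-se\in M'_{2r+1}$. Hence $sf+\|e\|\in M'_{2r+1}$, so the relaxation of order $2r+1$ has value at least $-\delta_r$. The values are nondecreasing in the order, so the estimate follows from Theorem 3.1 after decreasing $c$. □

**Example 3.4.** For $n=3$, Appendix A gives $\nu=9$ and $N=16$. The POP of Theorem 3.1 then has three variables and 21 constraints of degree at most 37. By (5), a perturbation $\epsilon|x|^2E_{16}^2t_1^{2d}$ with $\epsilon\le2^{-2^{d+1}}$ puts $f$ in $M_{8d+17}$.

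**Remark 3.5.** The difficulty in Theorem 3.1 is caused entirely by the description of $K$. The polynomial $f/|x|^2$ is positive on the ball. By Putinar's theorem [16], the hierarchy becomes exact at a finite order once the constraint $1-|x|^2\ge0$ is added.

## 4. The upper bounds on the number of digits

We first show that the growth in Theorem 3.1 is of the largest possible type. The argument is the standard one for bounding solutions of SDPs; compare Porkolab and Khachiyan [14].

We use the following consequence of the bounds of Basu and Roy [2]. Let a nonempty subset of $\mathbb R^l$ be defined by at most $s$ weak polynomial inequalities of degree at most $D$, where $s,D\ge2$. Suppose that their coefficients are integers with at most $b$ bits. Then the set contains a point whose coordinates have absolute value at most $2^{b(sD)^{O(l)}}$, with an absolute constant in the exponent.

**Theorem 4.1.** *Let POP (1) have rational coefficients, let $K$ have nonempty interior, and let $\rho\in\mathbb Q$. There is a constant $C$ with the following property. Put $R_r:=2^{2^{Cr^n\log r}}$. If $r\ge\max\{\bar r,2\}$ and $\rho_r^*<\rho$, then some feasible moment vector of order $r$ satisfies*

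$$\|z\|_\infty\le R_r,\qquad L_z(f)\le\rho-1/R_r .$$

*In particular, if $f^*$ is finite and all relaxations are infeasible, then $\delta_r\ge2^{-2^{O(r^n\log r)}}$.*

*Proof.* By Theorem 2.1, there is a pair $(z,\lambda)$ such that $z$ is a feasible moment vector, $\lambda\ge0$ and $\lambda(\rho-L_z(f))\ge1$.

A symmetric matrix $A$ is positive semidefinite if and only if all coefficients of $\det(\xi I+A)$, as a polynomial in $\xi$, are nonnegative. Hence the set of these pairs is defined by $O(r^n)$ weak inequalities of degree $O(r^n)$ in $O(r^n)$ variables. After denominators are cleared, the matrix entries are integer affine forms of bounded norm. So the coefficients of the inequalities have $O(r^n\log r)$ bits.

The quoted bound gives such a pair with $\|z\|_\infty\le R_r$ and $\lambda\le R_r$. This proves the first claim. For the second, choose a rational $\rho\le f^*-1$ and apply (3). □

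Taking $\rho=0$ also shows that the error in Corollary 3.3 is at least $2^{-2^{O(r^n\log r)}}$.

We next consider the family in [18, Example 3.4]. Put $\chi(\alpha)=-1$ if all entries of $\alpha$ are odd, and $\chi(\alpha)=1$ otherwise. Let $S$ consist of 0 and the polynomials $p$ whose lexicographically largest exponent $\gamma$ satisfies $\chi(\gamma)p_\gamma>0$. The family consists of the POPs with $f_1,\dots,f_m\in S$ and nonconstant $f\in-S$. The familiar technique of choosing rapidly growing moments shows that it never needs many digits.

**Proposition 4.2.** *Let $f_1,\dots,f_m\in S$, let $f\in-S$ be nonconstant, and let $\rho\in\mathbb R$. For every $r\ge\bar r$, there is a feasible moment vector with $L_z(f)\le\rho$ whose entries are integers with $O(r^2)$ digits. If $f^*$ is finite, then $\delta_r\ge2^{-O(r^2)}$.*

*Proof.* Choose a positive integer vector $\omega$ such that, in each of $f,f_1,\dots,f_m$, the lexicographically largest exponent is the only maximizer of $\omega\cdot\alpha$ on the support. Choose a positive integer $\lambda$ with $\sum_{0\ne\alpha\in\mathbb Z^n}2^{-\lambda\,\alpha\cdot\alpha}<1/2$. For a large integer $\kappa$, put

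$$z_\alpha:=\chi(\alpha)\,2^{\lambda\,\alpha\cdot\alpha+\kappa r\,\omega\cdot\alpha}\qquad(|\alpha|\le2r).$$

Let $g\in\{1,f,f_1,\dots,f_m\}$ have largest exponent $\gamma$, and let $|\alpha|+\deg(g)\le2r$. For any other exponent $\gamma'$ of $g$, we have $|z_{\alpha+\gamma'}/z_{\alpha+\gamma}|\le2^{O(\lambda r)-\kappa r}$. Hence, for a sufficiently large $\kappa$ independent of $r$,

$$L_z(gx^\alpha)=(1+\vartheta)\,g_\gamma z_{\alpha+\gamma}\qquad\text{with }|\vartheta|\le1/3 .$$

For $g\in\{1,f_1,\dots,f_m\}$, the matrix $(L_z(gx^{\alpha+\alpha'}))_{\alpha,\alpha'}$ therefore has a positive diagonal. After scaling the diagonal to 1, the entry in position $(\alpha,\alpha')$ has absolute value at most $2\cdot2^{-\lambda(\alpha-\alpha')\cdot(\alpha-\alpha')}$. The scaled matrix is strictly diagonally dominant, so $z$ is feasible.

For $g=f$ we get $L_z(f)\le-\frac23|f_\gamma|2^{\kappa r}$, which is at most $\rho$ when $\kappa$ is large. The last claim follows from (3) with $\rho=f^*-1$. □

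## 5. Discussions

**5.1. Consequences for solvers.** Pair the Gram matrices in (5) with the moment vector of the Dirac measure at the origin. All the matrices are positive semidefinite, the dual point is exactly feasible, and both objective values are $0=f^*$. The only defect is a doubly exponentially small residual in the primal equations.

Consider a stopping test based on residuals, eigenvalues and the duality gap, with tolerance at least $2^{-\mathrm{poly}(r)}$. For large $r$ it accepts this pair as optimal, although the primal problem is infeasible and the dual is unbounded. An invertible rational change of basis of polynomial bit size alters norms only by factors $2^{\mathrm{poly}(r)}$, so it does not remove the effect.

These statements concern residuals and moment vectors written in binary. They are not lower bounds for symbolic methods, and we do not claim that a particular solver follows a path to this pair.

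**5.2. The remaining gaps.** For rational POPs with a compact, full-dimensional feasible region and no feasible relaxation, we have shown that the worst growth of $\log\log(1/\delta_r)$ lies between $r^{n-2}$ and $r^n\log r$ when $n\ge3$. We have not determined the exact exponent. Our construction uses one variable to carry out substitutions and another to combine the inequalities, so it gives nothing in the plane, where Waki's example lies.

**Question 5.1.** *Consider a rational POP in two variables with a compact, full-dimensional feasible region and no feasible relaxation. Is $\log(1/\delta_r)$ always bounded by a polynomial in $r$?*

## Appendix A. A Proof of Lemma 3.2

We call the expressions $\ell_i$ *rows*. We call $p$ a *weak solution* if there is $\kappa\ge0$ with $(1+|u|^2)\ell_i(p)\ge-\kappa$ on $\mathbb R^{k+1}$ for all $i$. In that case each row is also at least $-\kappa$.

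**Three kinds of conditions.** We first show how rows impose exact conditions on weak solutions.

(i) *An equation $F=0$,* where $F$ is affine in the unknowns. We include the rows $F$ and $-F$. In a weak solution the polynomial $F$ tends to zero at infinity, so $F=0$.

(ii) *An unknown $P$ does not involve the variable $u_l$.* Let $u'$ be the remaining variables. We introduce a new unknown $q$ and the three rows

$$q,\qquad1+P-(1-|u'|^2)q,\qquad1-P-(1-|u'|^2)q.$$

In a weak solution, $|P|\le1+2\kappa$ on the cylinder $|u'|\le1$. For each such $u'$, the polynomial $P$ is bounded in $u_l$ and hence constant in $u_l$. Therefore $P$ does not involve $u_l$.

(iii) *An unknown $P'$ arises from $P$ by substituting $\varphi$ for $t_i$.* Here $P$ is already known not to involve $y$, and $\varphi\in\{0,t_1,t_i^2\}$. We introduce unknowns $\hat P,e_1,e_2$. By (ii), we require that $\hat P$ does not involve $t_i$ and that $P'$ does not involve $y$. By (i), we require

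$$\hat P-P=(y-t_i)\,e_1,\qquad\hat P-P'=(y-\varphi)\,e_2.\tag{6}$$

Setting $t_i=y$ in the first equation shows that $\hat P$ is $P$ with $t_i$ renamed $y$. Setting $y=\varphi$ in the second then gives the desired relation.

**The successor operator.** Order the monomials in $t=(t_1,\dots,t_k)$ first by degree. Among monomials of equal degree, let $t^\alpha\prec t^{\alpha'}$ if $\alpha_i<\alpha_i'$ at the last index where they differ. This order is compatible with multiplication. List the monomials as $1=\mu_0\prec\mu_1\prec\cdots$, and define a linear operator $T$ by $T\mu_j=\mu_{j+1}$.

If the first nonzero entry of $\alpha$ has index $i<k$, then

$$Tt^\alpha=t_1^{\alpha_i-1}\,t_{i+1}^{\alpha_{i+1}+1}\,t_{i+2}^{\alpha_{i+2}}\cdots t_k^{\alpha_k}.$$

Every other monomial has the form $t_k^e$ with $e\ge0$, and $Tt_k^e=t_1^{e+1}$.

For $b\in\mathbb R[t]$, put

$$b^{(i)}:=b(0,\dots,0,0,t_{i+1},\dots,t_k),\qquad b^{[i]}:=b(0,\dots,0,t_1,t_{i+1},\dots,t_k),$$

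where $t_1$ occupies position $i$ in the second expression. Checking on monomials gives

$$t_1\,Tb=\sum_{i=1}^{k-1}t_{i+1}\big(b^{[i]}-b^{(i)}\big)+t_1^2\,b^{[k]}.\tag{7}$$

**The system.** Start with unknowns $a$ and $b$, and require by (ii) that $b$ does not involve $y$. Put $b^{(0)}=b^{[1]}=b$. By (iii), introduce the following unknowns:

- $b^{(i)}$ for $1\le i<k$, obtained from $b^{(i-1)}$ by substituting $0$ for $t_i$;
- $b^{[i]}$ for $2\le i\le k$, obtained from $b^{(i-1)}$ by substituting $t_1$ for $t_i$;
- $b^*=b(t_1^2,\dots,t_k^2)$, obtained from $b$ by $k$ successive substitutions.

By (i), impose the equation

$$8t_1a=t_1+8\Big(\sum_{i=1}^{k-1}t_{i+1}\big(b^{[i]}-b^{(i)}\big)+t_1^2\,b^{[k]}\Big).\tag{8}$$

The last row is

$$\ell_N:=y^2-2ya+b^*.$$

All coefficients of this system are integer polynomials of degree at most 2.

**Proof of (A).** Suppose that a weak solution exists. Then $b\in\mathbb R[t]$ and $b^*=b(t_1^2,\dots,t_k^2)$. By (7) and (8), we have $a=\frac18+Tb$. Evaluating $\ell_N$ at $y=a(t)$ gives

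$$G(t):=b(t_1^2,\dots,t_k^2)-a(t)^2\ge-\frac{\kappa}{1+|t|^2}.\tag{9}$$

If $b=0$, then $G=-1/64$, which contradicts (9) for large $|t|$.

Otherwise, let $\mu_j$ be the largest monomial of $b$. The largest monomial of $a$ is $\mu_{j+1}$. Since $\mu_j^2\prec\mu_{j+1}^2$, the largest monomial of $G$ is $\mu_{j+1}^2$, and its coefficient is negative. Choose an integer $A>\deg(G)$ and put $\omega_i=A^k+A^{i-1}$. The weights $\omega\cdot\alpha$ order the monomials of $G$ in the same way as $\prec$. Hence $G(\lambda^{\omega_1},\dots,\lambda^{\omega_k})\to-\infty$ as $\lambda\to\infty$. This again contradicts (9).

**Proof of (B).** Put $\theta_j:=2^{-2^j-j-2}$. Then

$$\theta_0=\tfrac18,\qquad\theta_{j+1}=2^{j+1}\theta_j^2,\qquad\sum_{j\ge0}\theta_j\le1,\qquad\sum_{j\ge0}2j\,\theta_{j+1}\le1.$$

Let $J=\binom{d+k}{k}-1$, so that $\mu_J$ is the last monomial of degree $d$. Set

$$b:=\sum_{j=0}^{J-1}\theta_{j+1}\mu_j,\qquad a:=\tfrac18+Tb=\sum_{j=0}^J\theta_j\mu_j .$$

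Give every unknown $P'$ and $\hat P$ in (iii) its intended value, and let $e_1,e_2$ be the quotients in (6). All the equations then hold, so their rows vanish.

We check the degrees and norms. The polynomial $a$ has degree $d$ and norm at most 1. Let $P$ be $b$ or one of the unknowns $P',\hat P$. Then $P$ is obtained from $b$ by replacing each $\mu_j$ either by zero or by a monomial of degree at most $2\deg(\mu_j)$. Since $\deg(\mu_j)\le\min\{j,d\}$, we have

$$\deg(P)\le2d,\qquad\|P\|\le1,\qquad\sum_\alpha|\alpha||P_\alpha|\le1.$$

In (6), a term $P_\alpha t^\alpha$ contributes at most $\alpha_i$ monomials, each with coefficient $P_\alpha$, to each quotient. Thus $e_1$ and $e_2$ have norm at most 1 and degree at most $2d$.

For each use of (ii), apply Lemma 2.3 to $P$ in the variables $u'$ with $D=2d$. It gives $q$ with $\|q\|\le1$ and $\deg(q)\le4d$ for which all three rows belong to $\Sigma_{2d}$.

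It remains to treat the last row. The recurrence for $\theta_j$ gives the identity

$$y^2-2ya+b^*+\theta_{J+1}\mu_J^2=2^{-J-1}y^2+\sum_{j=0}^J2^{-j-1}\big(y-2^{j+1}\theta_j\mu_j\big)^2 .$$

Thus (B) holds with $\mu=\mu_J$ and $\epsilon=\theta_{J+1}\le2^{-2^{J+1}}$. □
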